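# The Number of Surrogate Constraints Needed in Zero-One Tree Search

Claude

*Autonomous unpublished manuscript*

Glover's multiphase-dual algorithm prunes its tree with surrogate constraints computed beforehand, whereas later methods compute a new one at every node. This paper determines what is lost, in the worst case, by limiting a search to $K$ surrogate constraints. The searches considered branch on variables and test each surrogate constraint separately against the objective function.

Suppose there are $m$ variables and a fixed number $n\ge2$ of constraints. If the surrogate knapsack problems are solved in fractional variables, the smallest tree grows by the factor $2^{\Theta(m/K^{1/n})}$, for all $K$ up to a small multiple of $m^n$. Thus order $(m/\log m)^n$ surrogate constraints are necessary and sufficient to stay within a polynomial factor of solving a linear program at every node. If the knapsack problems are solved exactly and coefficients of $O(m)$ digits are allowed, the factor is $2^{\Theta(m)}$ for all $K\le2^{\eta m}$, where $\eta>0$ is a constant, even with two constraints. A concluding section carries the fractional result over to bounded integer variables.

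---

WE CONSIDER the problem

$$\text{minimize } wb,\qquad\text{subject to } wA\ge c,\quad w\in\{0,1\}^m,\tag{1}$$

in the notation of GLOVER [14]. Here $w$ and $c$ are row vectors, $b$ is a column vector, and each of the $n$ columns of $A$ gives a constraint. The data are integers and the problem is assumed feasible. A nonzero column $u\ge0$ of weights defines the *surrogate constraint*, or *s-constraint*, $wAu\ge cu$.

Glover's algorithm abandons a partial assignment when an original or surrogate constraint shows that no completion improves on the best solution known. The version he tested computes one s-constraint at the start and afterwards only sets some of its weights to zero. He observes that a well-chosen set of several can shorten the search greatly, and he puts better and more numerous s-constraints first on his list of possible improvements. We ask how far this improvement can be carried.

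Later methods fall into three groups.

1. Some fix an s-constraint in advance, as in the filter method of BALAS [1].
2. Some recompute it during the search. GEOFFRION [13] uses linear programming for this purpose, and KARWAN AND RARDIN [16] use the surrogate dual.
3. Some store the aggregated constraints found at earlier nodes and test them again elsewhere; see WITZIG, BERTHOLD, AND HEINZ [19].

The existing theory treats other questions. The difficulty of finding a strongest s-constraint is studied in references 4 and 11, and the strength of several imposed jointly in references 3 and 18. The lower bounds of JEROSLOW [15] and CHVÁTAL [8], and their successors [2, 9], concern problems that remain hard when a linear program is solved at every node. They do not measure what recomputation is worth. The only quantitative statement we know on that point is the elementary one that there are $O(m^n)$ basic dual solutions for fixed $n$, so that nothing is lost by storing all of them.

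We show that for fixed $n\ge2$ and fractional tests, the worst-case loss from using only $K$ s-constraints is $2^{\Theta(m/K^{1/n})}$, until $K$ reaches the order of $m^n$. The upper bound is attained by s-constraints that depend only on $A$ and $b$. The lower bound holds even if they are chosen with complete knowledge of the problem and its solution.

Exact tests behave quite differently. For two constraints, Glover's Theorem 3 shows how to find a strongest s-constraint at any one node. We construct two-constraint problems that are settled by $2K$ exact tests, but require exponentially many if only $K$ different s-constraints may be used.

## THE COST OF A SEARCH

Let $z^*$ be the optimal value of (1), and put $b_0=z^*-1$. Whatever else it does, a search must establish that no feasible solution has $wb\le b_0$.

A *subcube* is the set of 0-1 completions of a partial assignment. The s-constraint with weights $u$ excludes a subcube $C$ by the *exact test* if no point of $C$ satisfies

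$$wb\le b_0,\qquad wAu\ge cu.\tag{2}$$

It excludes $C$ by the *fractional test* if no point of the convex hull of $C$ satisfies (2). The fractional test is Glover's Test 5 in its general form. The exact test corresponds to his definition of the strength of an s-constraint.

A *pool of size $K$* consists of at most $K$ s-constraints together with the $n$ original constraints. A *search tree* divides the cube by repeatedly fixing a free variable at 0 and at 1, until every terminal subcube is excluded by a member of the pool. Its *size* is the number of terminal subcubes. When a test forces the value of a variable, the rejected half counts as a terminal subcube.

For a given problem, let $F(K)$ be the least size of a tree using fractional tests, over all pools of size $K$. Let $E(K)$ be the same quantity for exact tests. By duality, $F(\infty)$ is the least size of a tree that abandons a node whenever its linear programming bound exceeds $b_0$. Similarly, $E(\infty)$ is the least size when a strongest s-constraint is found at every node. Clearly $E(K)\le F(K)\le2^m$. We study

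$$\rho_F(m,n,K)=\max\frac{F(K)}{F(\infty)},\qquad \rho_E(m,n,K)=\max\frac{E(K)}{E(\infty)},$$

the maxima being over all problems with $m$ variables and $n$ constraints. Since the pool is chosen optimally, a lower bound applies to every run that uses at most $K$ s-constraints in all, regardless of when they are computed.

Glover also uses bounds $L$ and $U$ on the number of variables equal to one, and in his Note 12 he suggests testing two constraints together. To cover these devices, we say that a subcube $C$ *resists* a pool if both of the following hold.

(a) There is an integer $\nu$ such that, for each member $u$ of the pool, some point of $C$ with exactly $\nu$ ones satisfies (2).

(b) $C$ contains a feasible solution of (1).

A resisting subcube is evidently not excluded by an exact test.

**LEMMA 1.** *Let Tests 1–7 of reference 14 and the two-constraint tests of its Note 12 be applied to the members of a pool and to the objective function constraint, with $L$ and $U$ determined from the same constraints. Then no subcube that resists the pool is discarded.*

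All proofs are given in the appendix.

## A POOL FOR EVERY RIGHT-HAND SIDE

**THEOREM 1.** *For each $n$ there is a constant $\beta_n$ with the following property. Given $A$, $b$, and $K\ge1$, there is a pool of size $K$ that does not depend on $c$ or $b_0$ and satisfies this condition: whenever a subcube $C$ is excluded by the fractional test with some s-constraint, one can name at most $\beta_n m/K^{1/n}$ free variables such that every assignment to them gives a subcube of $C$ excluded by the fractional test with a member of the pool. Consequently*

$$F(K)\le 2^{\beta_n m/K^{1/n}}F(\infty).$$

To see the idea, give the objective function constraint a weight of its own and normalize the $n+1$ weights to sum to one. Each variable determines a hyperplane in this $n$-dimensional simplex, on which its aggregated coefficient vanishes. We divide the simplex into cells that are each crossed by few hyperplanes, and take the vertices of the cells as the pool. Once the variables whose hyperplanes cross a cell are fixed, the outcome of the test is linear on that cell. Some vertex is then at least as good as any other point of the cell.

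The subdivision is supplied by the cutting lemma of CHAZELLE AND FRIEDMAN [7]. For fixed $n$ it can be computed in polynomial time [6]. The same arrangement of hyperplanes underlies the linear-time methods of MEGIDDO [17] and ZEMEL [20] for a single linear program.

NOTE 1. The pool can be used without solving any linear programs. At a node, one tries the cells in turn, enumerates the crossing variables of each, and backtracks if for some cell all assignments are excluded. This happens exactly when the linear programming bound exceeds $b_0$.

## PROBLEMS THAT REQUIRE A LARGE POOL

We first show why a nearly correct s-constraint may be of little use.

*Example.* Let $X_1$ and $X_2$ be the sums of two disjoint sets of twenty 0-1 variables, and consider

$$\text{minimize } X_1+X_2,\qquad\text{subject to } 500X_1\ge5001,\quad 300X_2\ge3000.$$

Here $b_0=20$. The weights $(3,5)$ give $1500(X_1+X_2)\ge30003$, which ends the search at once. However, the weights $(3,u_2)$ admit $(X_1,X_2)=(9,11)$ if $u_2\ge5.01$, and admit $(11,9)$ if $u_2\le4.99$.

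Suppose the pool misses this narrow range of ratios. Then the points with $X_1=X_2=10$ in any one excluded subcube must all agree on one of the two sets of variables. At least $\binom{20}{10}=184{,}756$ terminal subcubes are therefore needed.

The counting here is of the kind used by Jeroslow [15]. Our task is to place $q^n$ such subproblems, all requiring different weights, inside one problem with only $nq$ sets of variables, while keeping the whole problem easy when all the weights are available.

**THEOREM 2.** *Let $n\ge2$ and $q\ge2$, and let $t\ge2$ be even. There is a problem (1) with $n$ constraints and $m=nq(t+1)$ variables, whose data are positive integers bounded by a polynomial in $m$, such that*

*(i) $F(q^n)\le2q^n$;*

*(ii) $F(K)\ge(q^n-K)\binom{t}{t/2}$ for every $K<q^n$;*

*(iii) $E(K)\ge\binom{t}{t/2}$ for every $K<q^n$.*

By (i) and (iii), reducing the size of the pool by one can make the tree exponential in $t$, even if every knapsack problem is then solved exactly. Combining (i) and (ii) with Theorem 1 gives our first main result.

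**COROLLARY.** *For all $n\ge2$, $m\ge1$, and $K\ge1$,*

$$\frac{m}{6nK^{1/n}}-4\ \le\ \log_2\rho_F(m,n,K)\ \le\ \frac{\beta_n m}{K^{1/n}}.$$

For fixed $n\ge2$, the corollary yields the following thresholds as $m\to\infty$.

| Worst-case loss $\rho_F$ | Necessary and sufficient size of pool |
|---|---|
| $2^{o(m)}$ | $K\to\infty$ |
| polynomial in $m$ | $K=\Omega\big((m/\log m)^n\big)$ |
| bounded | $K=\Omega(m^n)$ |

NOTE 2. The proof of (iii) bounds the number of nonresisting subcubes in any *covering* of the cube. It therefore applies to the tests of Lemma 1 under any scheme of enumeration, including one that restarts or remembers subcubes already excluded. It also remains valid if all s-constraints having a zero weight are added to the pool. Hence Glover's rule of dropping the weights of nonbinding constraints does not affect it.

## EXACT SOLUTION OF THE SURROGATE PROBLEM

One might expect Theorem 1 to have a counterpart for exact tests, at least for two constraints, where the only choice is the ratio $u_1/u_2$. It has none.

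**THEOREM 3A.** *There is a constant $\eta>0$ such that, for all sufficiently large $m$ and all $1\le K\le2^{\eta m}$, some problem (1) with two constraints, $m$ variables, and data of $O(m)$ binary digits satisfies*

$$E(2K)\le2K,\qquad E(K)\ge2^{3\eta m}.$$

*Hence $\rho_E(m,n,K)=2^{\Theta(m)}$ for every $n\ge2$ throughout this range of $K$.*

Exact tests with such large coefficients may themselves be expensive. The next theorem shows that much of the separation survives when they are not.

**THEOREM 3B.** *Let $h\ge1$ and $q\ge2$, and let $t\ge2$ be even. There is a problem (1) with two constraints, $m=hq(2t+1)+1$ variables, and data of magnitude $m^{O(h)}$, such that $E(q^h)\le2q^h$, while $E(K)\ge\binom{t}{t/2}$ for every $K<q^h$.*

For example, fix $d>0$ and $0<\epsilon<1$, choose $h>d/\epsilon$, and take $q$ just above $m^{d/h}$. The data are then polynomially bounded, and optimality is verified by $O(m^d)$ exact tests, each performed in polynomial time by dynamic programming. Yet every search confined to $m^d$ s-constraints needs $2^{\Omega(m^{1-\epsilon})}$ tests. Note 2 applies to the two-constraint problems of both theorems.

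The reason for the contrast is that the two inequalities in (2), taken in integers, can enforce a whole system of equations. The following lemma is an application of the classical aggregation of equations; see BRADLEY [5].

**LEMMA 2.** *Let $D_1,\dots,D_k,G_0,G_1,G_2$ be affine functions of $w$ with integer coefficients. Let $M\ge2$ and $\Lambda$ be integers with $|D_e|<M$ and $|G_i|<\Lambda$ on the cube. Put*

$$D=\sum_{e=1}^k M^{e-1}D_e,\qquad Z=\{w:\ D_1=\dots=D_k=0,\ G_0\le0\},$$

*where $w$ ranges over 0-1 vectors. Suppose no point of $Z$ has both $G_1\ge0$ and $G_2\ge0$.*

*Then there is a two-constraint problem (1), in $w$ and one further variable $w_0$, with data of magnitude $O(\Lambda M^k)$, such that for every s-constraint the 0-1 solutions of (2) are precisely the points with*

$$w_0=0,\qquad w\in Z,\qquad u_1G_1+u_2G_2\ge0.$$

*Moreover, every 0-1 point with $D>0$ is feasible.*

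In both constructions a set of selector variables specifies an integer $j$, and the corresponding branch requires $u_1/u_2$ to be close to $2j$. The difficulty in Theorem 3A is to prevent the search from avoiding this requirement by fixing a few other variables. We do so by representing $j$ as a subset sum that survives the deletion of a fixed fraction of its terms. Each term is governed by a small device that cannot be held at zero by fixing variables unless some of its zero states are lost as well.

## EXTENSION TO BOUNDED INTEGER VARIABLES

Suppose now that $w_i$ is an integer with $0\le w_i\le\alpha_i$, where every $\alpha_i$ is at most a given integer $\alpha\ge1$. Subcubes become boxes, and a branching step divides the range of one variable into two intervals. This includes the value-by-value enumeration sketched by Glover. Let $\rho_F^\alpha$ be the resulting worst-case ratio for fractional tests.

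**THEOREM 4.** *For all $n\ge2$ and $m,K,\alpha\ge1$,*

$$\frac{m}{6nK^{1/n}}-4\ \le\ \log_{\alpha+1}\rho_F^\alpha(m,n,K)\ \le\ \frac{\beta_n m}{K^{1/n}}.$$

Two limitations should be kept in mind. First, the fractional bounds match only for fixed $n$; we have not determined the best dependence on $n$. Second, the lower bounds concern pruning by s-constraints. They do not apply to methods that adjoin cutting planes, branch on sums of variables, or exploit dominance between variables.

## APPENDIX

### Proofs of Theorems

**Proof of Lemma 1.** Let $C$ resist the pool, with $\nu$ as in (a). The bound on the objective function in force at any stage is at least $b_0$. Hence each available constraint, including the objective function constraint, is satisfied by a point of $C$ with $\nu$ ones. It follows that the bounds $L$ and $U$, computed at $C$ or at any subcube containing it, admit a total of $\nu$ ones.

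Tests 2–4 discard a subcube only if some constraint has no solution in it with an admitted number of ones. Tests 5–7 do so only if (2) has no 0-1 solution in it for some member of the pool. Neither condition holds for $C$.

Test 1 applies when no number of ones is admitted, or when the admitted number determines a single point. The first case has been ruled out. In the second, (a) shows that this point would satisfy all original constraints and $wb\le b_0$, which is impossible.

Finally, any two available constraints have a common solution in $C$. This follows from (a) if one of them is the objective function constraint, and from (b) otherwise. ∎

**Proof of Theorem 1.** We use the cutting lemma [6, 7]: *for fixed $n$, given $m$ hyperplanes in $\mathbb R^n$ and $1\le r\le m$, the space can be divided into $O(r^n)$ simplices, possibly unbounded, the interior of each meeting at most $m/r$ of the hyperplanes.*

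Let $\Sigma$ be the simplex of vectors $y=(y_0,\dots,y_n)\ge0$ with sum one. With $A_j$ denoting the $j$th column of $A$, put

$$\Psi(w,y)=y_0(b_0-wb)+\sum_{j=1}^n y_j(wA_j-c_j).$$

The coefficient of $w_i$ is $g_i(y)=\sum_jA_{ij}y_j-b_iy_0$, which involves neither $c$ nor $b_0$. We say that $i$ *crosses* a subset of $\Sigma$ if $g_i$ takes both a positive and a negative value there.

There is a constant $\gamma=\gamma(n)\ge1$ such that, for every $r\ge1$, the simplex $\Sigma$ is covered by polytopes that have at most $\gamma r^n$ vertices in all and are each crossed by at most $m/r$ indices. For $r\le m$, apply the cutting lemma to the hyperplanes $g_i=0$ in the affine hull of $\Sigma$ and intersect its simplices with $\Sigma$.† Each intersection has a bounded number of vertices. For $r>m$, use the cells into which all the hyperplanes divide $\Sigma$. These are not crossed at all, and they have at most $\binom{m+n+1}{n}$ vertices.

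† Constant functions $g_i$ are ignored. Coincident or otherwise degenerate hyperplanes may be perturbed first. One then takes a subsequence along which the vertices converge, noting that a strict change of sign in the limit is already present before the limit.

Put $\beta_n=\gamma^{1/n}$. If $K<\gamma$, the theorem allows us to fix all variables. Each point of $C$ violates an original constraint or has $wb>b_0$, so the original constraints suffice.

Otherwise take $r=(K/\gamma)^{1/n}$. For each vertex $y$ of the covering, put $(y_1,\dots,y_n)$ in the pool if it is nonzero.

Let $u$ exclude $C$ by the fractional test. The image of the convex hull of $C$ under $w\mapsto(b_0-wb,\ wAu-cu)$ is a compact convex set disjoint from the nonnegative quadrant. Separating the two sets gives $\bar y\in\Sigma$ with $\Psi(w,\bar y)<0$ for all $w\in C$.

Choose a polytope $\Delta$ of the covering that contains $\bar y$, and name the free variables that cross it. There are at most $m/r=\beta_nm/K^{1/n}$ of them. Let $C'$ result from any assignment to these variables.

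Every variable still free in $C'$ has a coefficient that is either nonnegative throughout $\Delta$ or nonpositive throughout $\Delta$. Hence a single point $\bar w\in C'$ maximizes $\Psi(\cdot,y)$ over the convex hull of $C'$ for all $y\in\Delta$. The function $\Psi(\bar w,\cdot)$ is linear and is negative at $\bar y$, so it is negative at some vertex $y$ of $\Delta$. Thus $\Psi(\cdot,y)<0$ on the convex hull of $C'$.

It follows that the pool member $(y_1,\dots,y_n)$ excludes $C'$ by the fractional test. If that vector is zero, then $wb>b_0$ throughout $C'$, and any member excludes it. Refining every terminal subcube of a smallest unrestricted tree in this way gives the bound on $F(K)$. ∎

**Proof of Theorem 2.**

*Construction.* Label the first $nq$ primes $p_{\ell j}$, for $1\le\ell\le n$ and $1\le j\le q$, so that $p_{\ell1}>\dots>p_{\ell q}$. Let $P$ be the largest, and put

$$Q=2P^2+1,\qquad R=nP,\qquad a_{\ell j}=Qp_{\ell j},\qquad W=2t\sum_{\ell,j}a_{\ell j}.$$

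Since $P>2n$, we have $Q\ge2(R+1)$.

We first define an auxiliary system $wA^\circ\ge c^\circ$, with $c^\circ=(W+1,W,\dots,W)$. The variables form $n$ blocks, and those of block $\ell$ appear only in the $\ell$th inequality. For each *level* $j=1,\dots,q$, block $\ell$ contains the following variables.

| Variables | Cost | Coefficient |
|---|---|---|
| $t$ items | $1$ | $a_{\ell j}$ |
| one selector | $W-t(j-\tfrac12)$ | $W-t(a_{\ell1}+\dots+a_{\ell,j-1}+\tfrac12a_{\ell j})$ |

The coefficient of a selector is positive and does not exceed its cost. The coefficients of all the items sum to $W/2$.

Let $B$ be the $n\times n$ matrix with $R+1$ on the diagonal and 1 elsewhere. Our problem has the costs above, with $A=A^\circ B$ and $c=c^\circ B$. Its data are positive integers of polynomial size. The s-constraint with weights $u$ is

$$(wA^\circ-c^\circ)v\ge0,\qquad\text{where } v_\ell=Ru_\ell+\sum_k u_k.$$

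We need three facts about these vectors $v$.

- Every such $v$ is positive, and $\max v/\min v\le R+1$.
- If $u$ has a zero component, then $\max v/\min v\ge P+1$. Indeed $\min v=\sum u_k$, while $\sum v_k=(R+n)\sum u_k$.
- Every positive $v$ with $\max v/\min v\le P$ arises from some $u\ge0$, namely $u_\ell=\big(v_\ell-\sum v_k/(R+n)\big)/R$.

For $\tau\in\{1,\dots,q\}^n$, let $T_\tau$ be the set of points that use, in each block $\ell$, the selector of level $\tau_\ell$, all items of lower levels, exactly $t/2$ items of level $\tau_\ell$, and nothing else. With $N=\binom{t}{t/2}$, we have $|T_\tau|=N^n$. Every point of $T_\tau$ satisfies

$$wb=nW,\qquad wA^\circ-c^\circ=(-1,0,\dots,0).\tag{3}$$

*Part (i).* Branch on the selectors of block 1, in order, until one is set to 1. Then do the same in block 2, and so on. Stop a branch when all selectors of some block have been set to 0, or when a selector has been chosen in every block. The tree has $q^n+q^{n-1}+\dots+1\le2q^n$ terminal subcubes. On each of them we find an s-constraint for which

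$$\Phi(w)=wb+(c^\circ-wA^\circ)v>nW.$$

Suppose all selectors of block $\ell$ are 0. Use the original constraint $\ell$, for which $v_\ell=R+1$ and the other components of $v$ are 1. Writing $\mathbf 1$ for a column of ones, we have

$$\Phi(w)=(wb-wA^\circ\mathbf 1)+c^\circ\mathbf 1+R(c^\circ-wA^\circ)_\ell\ \ge\ -\frac W2+nW+1+\frac{RW}2\ >\ nW.$$

Suppose instead that the selectors $\tau$ have been chosen. Take $v_\ell=1/a_{\ell\tau_\ell}$, as the third fact permits. In $\Phi$, an item of level $j$ in block $\ell$ has a negative, zero, or positive coefficient according as $j<\tau_\ell$, $j=\tau_\ell$, or $j>\tau_\ell$. Selectors have nonnegative coefficients. Hence $\Phi$ is minimized on this subcube by the points of $T_\tau$, where it equals $nW+v_1$.

No feasible solution therefore costs $nW$ or less. Adding an item of block 1 to a point of $T_\tau$ gives a feasible solution of cost $nW+1$. Thus $b_0=nW$, and the tree just described proves (i).

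*An s-constraint serves at most one $\tau$.* Given $v$ and $\tau$, put $\theta_\ell=v_\ell a_{\ell\tau_\ell}$. We say that the s-constraint *serves* $\tau$ if $\max\theta-\min\theta<v_1$. Since $v_1\le\theta_1/Q$, this implies

$$1-\frac1Q<\frac{v_\ell\,p_{\ell\tau_\ell}}{v_1\,p_{1\tau_1}}<1+\frac1Q\qquad\text{for all }\ell.\tag{4}$$

Suppose it also serves $\tau'$, and let $\ell\ge2$. The positive integers $p_{\ell\tau_\ell}p_{1\tau'_1}$ and $p_{\ell\tau'_\ell}p_{1\tau_1}$ are at most $P^2$. By (4), the ratio of the larger to the smaller is less than $(Q+1)/(Q-1)=1+1/P^2$. They are therefore equal, and unique factorization gives $\tau_1=\tau_1'$ and $\tau_\ell=\tau_\ell'$. Hence $\tau=\tau'$.

Also, (4) gives $\max v/\min v<(P/2)(Q+1)/(Q-1)<P$. By the second fact, an s-constraint with a zero weight serves no $\tau$. In particular, no original constraint does. A pool of size $K$ thus leaves at least $q^n-K$ vectors $\tau$ unserved.

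*Part (iii).* Let $\tau$ be unserved, and let a subcube $C$ contain more than $N^{n-1}$ points of $T_\tau$. We show that $C$ resists the pool.

Fix $w\in C\cap T_\tau$. For each $\ell$, some other point of $C\cap T_\tau$ differs from $w$ in block $\ell$. Both points use $t/2$ items of level $\tau_\ell$. That level therefore has a free item equal to 0 in $w$ and a free item equal to 1 in $w$.

Given a member of the pool, raise such an item in a block where $\theta_\ell$ is largest, and lower one in a block where $\theta_\ell$ is smallest. The new point lies in $C$ and has the same cost and number of ones as $w$. By (3), its slack in the s-constraint is

$$-v_1+\max\theta-\min\theta\ge0.$$

This proves (a). Raising a free item of block 1 in $w$ proves (b).

A nonresisting subcube thus contains at most $N^{n-1}$ of the $N^n$ points of $T_\tau$. At least $N$ such subcubes are needed to cover $T_\tau$.

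*Part (ii).* By the last statement, it suffices to show that a subcube excluded by the fractional test meets at most one of the sets $T_\tau$.

Suppose $C$ contains $w\in T_\tau$ and $w'\in T_{\tau'}$, where $j=\tau_\ell<\tau'_\ell=j'$. In block $\ell$, some item of level $j$ and some item of level $j'$ are 0 in $w$ and 1 in $w'$. Start from $(w+w')/2$, raise the first item to 1, and lower the second to 0. The resulting point lies in the convex hull of $C$ and costs $b_0$. By (3) and the first fact, its slack in any s-constraint is

$$-v_1+\tfrac12(a_{\ell j}-a_{\ell j'})v_\ell\ \ge\ -v_1+(R+1)v_\ell\ \ge\ 0.$$

So $C$ is not excluded by the fractional test. ∎

**Proof of the Corollary.** The upper bound is Theorem 1. For the lower bound, take $q=\lceil(2K)^{1/n}\rceil$, so that $2\le q\le3K^{1/n}$. If $m<3nq$, the asserted bound is negative and there is nothing to prove.

Otherwise let $t$ be the largest even integer with $nq(t+1)\le m$, so that $t>m/(nq)-3$. Pad the problem of Theorem 2 with variables whose data are all zero, which changes none of the tree sizes. Since $q^n-K\ge q^n/2$,

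$$\frac{F(K)}{F(\infty)}\ \ge\ \frac14\binom{t}{t/2}\ \ge\ 2^{t/2-2},$$

and the bound follows. ∎

**Proof of Lemma 2.** On the cube, $D=0$ only if every $D_e=0$, because the first nonzero $D_e$ is not divisible by $M$. Put $H_i=\Lambda D+G_i$, so that $|H_i|<\Lambda M^k$. Let $\mu$ be the minimum of $H_0$ on the cube. The problem is

$$\text{minimize } H_0+(1-\mu)w_0,\qquad\text{subject to } H_i+\Lambda M^kw_0\ge0\quad(i=1,2).$$

The constant term of the objective function is immaterial.

All points with $w_0=1$ are feasible, and their least objective value is 1. Now let $w_0=0$. If $D>0$, the point is feasible and has positive objective value. If $D<0$, it violates both constraints, and hence every s-constraint. If $D=0$, then $H_i=G_i$ for each $i$.

By the hypothesis on $Z$, the optimal value is therefore 1. The first inequality of (2) says that the objective value is at most 0, and the stated description of the solutions of (2) follows. ∎

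**An observation used for Theorems 3A and 3B.** For an integer $j\ge1$, call a point of $Z$ a *left point for $j$* if $(G_1,G_2)=(-1,\,2j-1)$. Call it a *right point for $j$* if $(G_1,G_2)=(1,\,-2j-1)$. We take $w_0=0$ in all such points. An s-constraint is violated by both kinds of point only if

$$(2j-1)u_2<u_1<(2j+1)u_2.\tag{5}$$

We then say that it *serves* $j$. It serves at most one $j$, and none if one of its weights is zero.

Suppose no member of the pool serves $j$. By Lemma 2, a subcube resists the pool if it contains a left and a right point for $j$ with the same number of ones, together with a point at which $D>0$.

**Proof of Theorem 3A.** Take $\eta=1/4000$, and let $t$ be the largest multiple of 20 with $37t\le m$. Choose a prime $p$ with $2^{t/4-1}<p\le2^{t/4}$, and an integer $h$ with $K<2^h\le2K$. For large $m$ we have $2^h\le p$.

*Subset sums that survive deletions.* There exist $a_1,\dots,a_t\in\{0,\dots,p-1\}$ such that, after any $t/20$ of them are deleted, every residue modulo $p$ is a subset sum of the rest. We show this by the second-moment argument of ERDŐS AND RÉNYI [12].

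Choose the $a_i$ independently and uniformly. Fix the deleted indices and a residue. Two distinct nonzero 0-1 vectors are linearly independent modulo $p$. Hence the sums over the $2^{0.95t}-1$ remaining nonempty subsets are uniform and pairwise independent. By Chebyshev's inequality, the residue is missed with probability at most $p/(2^{0.95t}-1)$. Since $\binom{t}{t/20}\le2^{0.29t}$, the total probability of failure is at most

$$\frac{2^{0.29t}p^2}{2^{0.95t}-1}<1.$$

*Switches.* A *switch* has nine variables $x_i,x_i',y_i$, with $i$ taken modulo 3, and six equations

$$x_{i+1}+x_{i+2}+y_i-1=0,\qquad x'_i-x_i=0.$$

There are four 0-1 solutions. In the three *idle* states, $x=x'=y$ is a unit vector. In the *active* state, $x=x'=0$ and $y=(1,1,1)$. The affine function $f=1-x_1-x_2-x_3$ is 0 in the idle states and 1 in the active state. Every state has three ones, and each of the nine variables takes both values among the idle states.

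*Construction.* We use $4t$ switches. The first group consists of $t$ switches with weights $a_1,\dots,a_t$. The second consists of $2t$ switches, each of weight $p$. The third consists of the remaining $t$.

Let $Y$ be the weighted sum of the functions $f$ over the first two groups. Let $X$ be the sum of $f$ over the third. Add $h$ selector variables $\zeta_0,\dots,\zeta_{h-1}$, and put

$$j=tp+\sum_r2^r\zeta_r,\qquad\text{so that }\ tp\le j<(t+1)p.$$

Let the $D_e$ be the left sides of the switch equations, let $M=3$, and define

$$G_0=(t+1)p(X-1)+j-Y,\qquad G_1=2X-1,\qquad G_2=2j-4Y-1.$$

On $Z$, both $X$ and $Y$ are nonnegative integers, and $Y\ge jX$. The inequality is trivial when $X=0$, and follows from $G_0\le0$ when $X\ge1$. Hence

$$2jG_1+G_2=4(jX-Y)-1<0\qquad\text{on }Z.\tag{6}$$

Lemma 2 therefore applies. The resulting problem has $36t+h+1\le m$ variables and data of $O(m)$ digits. We pad it to $m$ variables. By (6), branching on the $h$ selectors and using the weights $(2j,1)$ gives $E(2K)\le2^h\le2K$.

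*Lower bound.* A pool of size $K$ leaves one of the $2^h$ values of $j$ unserved. Let $T$ be the set of $3^{4t}$ points at which the selectors give this $j$, all switches are idle, and all other variables are zero. These are left points for $j$.

Let $C$ be a subcube containing some $w\in T$. Call a switch *open* if all nine of its variables are free in $C$. Suppose at most $t/20$ switches are not open. We modify $w$ in three steps.

1. Activate open switches of the first group whose weights have a sum $s\equiv j\pmod p$.
2. Activate $(j-s)/p$ open switches of the second group. Since $0\le s<tp\le j<(t+1)p$, this number lies between 1 and $t$, so enough are available.
3. Activate one open switch of the third group.

The new point lies in $C$, and has $X=1$, $Y=j$, and $G_0=0$. It is a right point for $j$ with as many ones as $w$. Also, raising a variable $y_i$ of an open switch from 0 to 1 in $w$ gives a point of $C$ with $D>0$. Thus $C$ resists the pool.

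A nonresisting subcube that meets $T$ must therefore fix a variable in more than $t/20$ switches. In each of these it retains at most two idle states, so it contains at most the fraction $(2/3)^{t/20}$ of $T$. For large $m$, it follows that

$$E(K)\ge(3/2)^{t/20}\ge2^{3\eta m}.$$

This gives $2^{2\eta m-1}\le\rho_E(m,2,K)\le2^m$. For $n>2$, repeat one of the constraints. ∎

**Proof of Theorem 3B.** For $0\le r<h$ and $0\le v<q$, take a selector $\zeta_{rv}$ and two sets of $t$ variables, with sums $X_{rv}$ and $X'_{rv}$. For each $r$, impose the equations

$$\sum_v\zeta_{rv}=1,\qquad \sum_vX_{rv}=\sum_vX_{0v},$$

$$\sum_v v^e\,(X_{rv}+X'_{rv}-t\zeta_{rv})=0\qquad(e=0,1,2),$$

where $v^0=1$. If $\zeta_{r,j_r}$ is the selector equal to 1, the last three equations give

$$\sum_v(v-j_r)^2(X_{rv}+X'_{rv})=0.$$

Hence only the two sets with $v=j_r$ are used, and $X_{r,j_r}+X'_{r,j_r}=t$.

Define the affine functions

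$$X=\sum_vX_{0v}-\frac t2,\qquad Y=X+\sum_{r,v}q^rv\Big(X_{rv}-\frac t2\zeta_{rv}\Big),$$

and put $G_0=0$, $G_1=X$, and $G_2=-2Y-1$. On $Z$ we have $X_{r,j_r}=X+t/2$ for every $r$. Thus $Y=jX$, where $j=1+\sum_rq^rj_r$, and so $2jG_1+G_2=-1$.

Lemma 2 applies with at most $5h$ equations, $M=m^{O(1)}$, and $\Lambda=m^{O(h)}$. Branch on the selectors as in the proof of Theorem 2(i). A branch on which all selectors of some index $r$ are 0 contains no point of $Z$, so an original constraint excludes it. Every other terminal branch is excluded by the weights $(2j,1)$. Hence $E(q^h)\le2q^h$.

If $K<q^h$, some $j$ is unserved. Fix the selectors to represent it. For each subset of $\{1,\dots,t\}$ of size $t/2$, form the point that has ones in just those positions in each of the $2h$ selected sets, and zeros in all other sets.

Suppose a subcube contains two of these $\binom{t}{t/2}$ points, and let $w$ be one of the two. Every selected set then has a free variable equal to 0 in $w$ and another equal to 1. Raising every $X_{r,j_r}$ by one and lowering every $X'_{r,j_r}$ by one gives a right point for $j$. The opposite change gives a left point. Both have as many ones as $w$.

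Moreover, raising or lowering a single variable in one selected set violates an equation. These two changes give opposite nonzero values of $D$, so one of them gives $D>0$. The subcube therefore resists the pool. Each nonresisting subcube contains at most one of our points, which proves the theorem. ∎

**Proof of Theorem 4.** The proof of Theorem 1 applies to boxes without change, except that each named variable now has up to $\alpha+1$ values.

For the lower bound, use the construction of Theorem 2 with items ranging from 0 to $\alpha$ and selectors remaining 0-1. Keep $t$ items per level, but replace $t$ by $\alpha t$ in the definition of $W$ and in the costs and coefficients of the selectors. In $T_\tau$, the items of lower levels equal $\alpha$, and those of level $\tau_\ell$ sum to $\alpha t/2$. Equation (3), part (i), and the discussion of serving are unchanged.

Suppose two points of a box differ on a level and have the same sum there. Then, starting from either point, one item of that level can be raised by one and another lowered by one within the box. This is all that part (iii) requires. In part (ii), choose the two items so that $w'$ exceeds $w$ on each, and move them by $+\tfrac12$ and $-\tfrac12$ from the midpoint.

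We obtain $F(K)\ge(q^n-K)N$, where $N$ now counts the vectors in $\{0,\dots,\alpha\}^t$ with sum $\alpha t/2$. Pairing the coordinates shows that $N\ge(\alpha+1)^{t/2}$. With $q$ and $t$ chosen as in the corollary, the ratio is at least $(\alpha+1)^{t/2}/4\ge(\alpha+1)^{t/2-2}$, as required. ∎
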